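# The Price of Approximate Bayesian Inference in Posterior Sampling Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling reinforcement learning (PSRL) is usually analyzed with an exact posterior and run with an approximate one. We ask whether the success of exact PSRL, with no structural assumption, already implies a guarantee for its approximations. Consider any class of $N$ episodic MDPs on which exact PSRL has Bayesian regret at most $ck^\alpha$ for every prior and every number of episodes $k\le K$, where $1/2\le\alpha<1$. We prove that every agent has Bayesian regret $\tilde O(cK^\alpha(\log N)^{1-\alpha})$ plus a constant times its cumulative KL error to the posterior of the optimal policy, measured along its own histories. We construct classes on which the factor $(\log N)^{1-\alpha}$ is necessary, up to powers of $\log K$. For arbitrary regret rates, and with $N$ a covering number, we prove a comparison with factor $O(\log^2(NK)\log K)$. Finally, under the first hypothesis, approximating an optimistic tempered posterior gives sublinear frequentist regret even when the KL error stays constant.

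## 1. Introduction

In each episode, PSRL draws a model from the posterior and executes its optimal policy (Strens, 2000). It has regret guarantees for every prior in many model classes (Osband et al., 2013; Osband & Van Roy, 2014), and its leading-order regret is minimax optimal in tabular and linear mixture MDPs (Goo & Hong, 2026). Practical agents, however, sample from an approximation $q_k$ of the true posterior $p_k$ over optimal policies.

Wang et al. (2023) give two bounds for such agents. The first adds $\sum_k\sqrt{\mathbb E\,\mathrm{KL}(q_k\|p_k)}$ to an information-theoretic term, whose constant must be bounded separately for each problem. The second compares the agent directly with exact PSRL. It is more general, but in every episode it pays for the divergence accumulated over all earlier episodes. It therefore becomes linear in $K$ once that divergence is of constant order. They leave open whether sublinear regret is attainable under approximate inference.

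A direct comparison is difficult because the approximate agent collects different data. It reaches posteriors that exact PSRL would almost never reach, and a regret bound for exact PSRL does not obviously control a sequence of such posteriors. Qin et al. (2022) point out that this step invalidates the original analysis of ensemble sampling (Lu & Van Roy, 2017).

We show that the comparison fails for a fixed prior, holds against the worst prior, and has an unavoidable price. Our contributions are:

1. **A general reduction with a sharp price.** A prior-free bound $ck^\alpha$ for exact PSRL, with $1/2\le\alpha<1$, transfers to approximate PSRL. On a class of $N$ models it loses a factor $(\log N)^{1-\alpha}$, which is optimal up to powers of $\log K$. KL errors enter additively and without square roots (Section 3.2).
2. **A reduction for every rate.** Any prior-free bound, including a logarithmic or constant one, transfers with a factor polylogarithmic in $K$ and a covering number (Section 3.3).
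3. **Sublinear regret under constant error.** On finite classes with a prior-free bound $ck^\alpha$ as above, an optimistic inference target tolerates average KL error $o(\log K)$ (Section 3.4).

## 2. Preliminary and Backgrounds

**Notation.** Let $\mathfrak M$ be a class of episodic MDPs with horizon $H$ and rewards in $[0,R_{\max}]$. We divide returns by $HR_{\max}$, so the value $V_M(\pi)$ lies in $[0,1]$. Fix a measurable choice of optimal policy $\pi(M)$, and let $V_M^\star=V_M(\pi(M))$.

The observed trajectory, including rewards, has law $P_M^\pi$. All spaces are standard Borel. We assume that $P_M^\pi$ has a jointly measurable density $f_M^\pi$ with respect to a $\sigma$-finite kernel that does not depend on $M$. This is automatic for countable classes.

Write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Then $h$ is a metric, $2h^2\le\mathrm{KL}$, and $\mathrm{TV}\le\sqrt2\,h$. Throughout, $K\ge2$ is the number of episodes, $C$ denotes an absolute constant, and $\tilde O$ hides powers of $\log K$.

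**PSRL.** The true model $M^\star$ is drawn from a prior $\mu_1$. Let $\mathcal F_k$ contain the policies and trajectories before episode $k$. Let $\mu_k$ be the true posterior given $\mathcal F_k$, and $p_k$ the induced law of $\pi(M^\star)$. An *agent* draws $\pi_k$ from an arbitrary $\mathcal F_k$-measurable distribution $q_k$, with any internal randomness integrated out. Exact PSRL takes $q_k=p_k$. Define

$$\mathrm{BR}(K)=\mathbb E\sum_{k=1}^K\big(V^\star_{M^\star}-V_{M^\star}(\pi_k)\big),\qquad \mathcal R(K)=\sup_{\text{priors on }\mathfrak M}\mathrm{BR}_{\text{exact PSRL}}(K).$$

**Inference error.** For a tolerance $L\ge1$, compare densities and set

$$\varepsilon_k=p_k\{q_k<p_k/L\}+q_k\{q_k>Lp_k\},\qquad \mathcal E=\sum_{k=1}^K\mathbb E\,\varepsilon_k .$$

A sampler within a factor $L$ of the posterior has $\mathcal E=0$. For $L=4$, we have $\max(p_k,q_k)\le4(\sqrt{p_k}-\sqrt{q_k})^2$ on both sets, so

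$$\varepsilon_k\le 8h^2(q_k,p_k)\le4\min\{\mathrm{KL}(q_k\|p_k),\ \mathrm{KL}(p_k\|q_k)\}.\tag{1}$$

One might hope to compare the agent with exact PSRL started from the same prior. This is not possible.

**Proposition 1.** *For every $K\ge4$ there are $2K+1$ MDPs and a prior under which exact PSRL has Bayesian regret at most $\sqrt K$, while an agent with $\mathrm{KL}(q_k\|p_k)\le4/\sqrt K$ in every episode has Bayesian regret at least $K/2$.*

> **Example 1. Failure of the same-prior comparison.**
> Index models $i$ and actions $a$ by $\{0,\dots,2K\}$. Action $a$ pays $\mathbb 1\{a=i\}$, and action $0$ also displays $i$ in the next state. Give model $0$ prior mass $\eta=K^{-1/2}$ and spread the rest uniformly.
>
> Until it identifies the model, exact PSRL plays action $0$ with probability at least $\eta$. Its regret is thus at most $1/\eta$.
>
> Now let $q_k$ be $p_k$ conditioned on $a\neq0$. Until a success, the surviving nonzero models have prior mass at least $1/4$, so $\mathrm{KL}(q_k\|p_k)\le\log(1+4\eta)$. This agent tries at most $K$ of the $2K$ nonzero actions. With probability at least $1/2$ it never earns a reward.

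Can a prior-free guarantee be transferred instead? The next section shows that it can.

## 3. Method

We first prove a lower bound for exact PSRL. We then apply it to auxiliary priors built from the posteriors that the approximate agent visits. Proofs are in Appendix A.

### 3.1. A pairwise lower bound for exact PSRL

For models $M,M'$ and finite measures $\nu,\nu'$ on $\mathfrak M$, define

$$\Delta(M,M')=\tfrac12\big[V_M^\star-V_M(\pi(M'))+V_{M'}^\star-V_{M'}(\pi(M))\big],\qquad A(\nu,\nu')=\iint\Delta\,d\nu\,d\nu',$$

$$d_\nu(M,M')=\int h^2\big(P_M^{\pi(M'')},P_{M'}^{\pi(M'')}\big)\,\nu(dM'').$$

For a probability measure $\nu$, the quantity $A(\nu,\nu)$ is the regret of one exact sample from $\nu$. The distance $d_\nu$ measures how well that sample's policy separates two models.

**Proposition 2.** *For every prior $\nu$ and every $n\ge1$, exact PSRL satisfies*

$$\mathrm{BR}(n)\ge\iint\frac{\Delta(M,M')}{2d_\nu(M,M')+1/n}\,\nu(dM)\,\nu(dM').$$

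*In particular, if $d_\nu\le\delta$ for all pairs in a set of full $\nu$-measure, then*

$$A(\nu,\nu)\le\mathcal R(n)\,(2\delta+1/n).\tag{2}$$

### 3.2. The price for polynomial rates

Our main hypothesis concerns exact PSRL only:

$$\mathcal R(k)\le c\,k^\alpha\quad\text{for all }1\le k\le K,\qquad\text{where }\tfrac12\le\alpha<1.\tag{H}$$

Let $I$ be the mutual information between $M^\star$ and the agent's $K$ episodes. For a finite class, $I\le\log|\mathfrak M|$.

**Theorem 1.** *Assume (H). For every prior, every agent and every $L\ge1$,*

$$\mathrm{BR}(K)\le 68\,c\,L^{2-\alpha}\,(K\log_24K)^\alpha\,(1+I)^{1-\alpha}+3L\,\mathcal E .$$

For example, with $\alpha=1/2$ and $L=4$, equation (1) gives

$$\mathrm{BR}(K)\le Cc\sqrt{(1+I)K\log K}+48\sum_{k=1}^K\mathbb E\min\{\mathrm{KL}(q_k\|p_k),\mathrm{KL}(p_k\|q_k)\}.$$

A KL error of order $k^{-1/2}$ therefore preserves the $\tilde O(\sqrt K)$ rate. Bounds with a $\sum_k\sqrt{\mathrm{KL}}$ term need an error of order $1/k$.

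The factor $(1+I)^{1-\alpha}$ does not appear in the hypothesis. The next theorem shows that approximation really introduces it.

**Theorem 2.** *For every sufficiently large $K$ and every integer $1\le D\le\sqrt K$, there is a class with $\log|\mathfrak M|\le15D\log K$ such that:*

1. *exact PSRL has $\mathcal R(k)\le336K/D$ for all $k$;*
2. *under the uniform prior, some agent has $\mathrm{BR}(K)\ge K/2$, although $\sum_k\mathbb E\,\mathrm{KL}(q_k\|p_k)\le D$ and the expected number of episodes with $q_k\ne p_k$ is at most $D/4$.*

Since also $\mathcal R(k)\le k$, this class satisfies (H) for every $\alpha\in[1/2,1)$ with $c=(336K/D)^{1-\alpha}$. The agent's total error is at most $\sqrt K$, yet

$$\mathrm{BR}(K)\ge\frac K2\ge\frac{cK^\alpha}{2}\left(\frac{\log|\mathfrak M|}{5040\log K}\right)^{1-\alpha}.$$

Thus the dependence on $\log|\mathfrak M|$ in Theorem 1 is optimal up to powers of $\log K$. In particular, no reduction can lose only a factor polylogarithmic in $K$.

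### 3.3. Arbitrary rates

Theorem 1 does not preserve rates faster than $\sqrt K$. To cover them, we follow each model's posterior weight through time. Let $N$ be the smallest size of a measurable partition of $\mathfrak M$ such that models in the same cell satisfy $\sup_\pi\mathrm{TV}(P_M^\pi,P_{M'}^\pi)\le K^{-2}$. For a finite class, $N\le|\mathfrak M|$.

**Theorem 3.** *If $N<\infty$, then for every prior, every agent and every $L\ge1$,*

$$\mathrm{BR}(K)\le CL^2\log^2(NK)\,\log K\cdot\mathcal R(K)+9L\,\mathcal E+6L.$$

No assumption is made on the growth of $\mathcal R$. Theorem 2 shows that the factor multiplying $\mathcal R(K)$ must be at least of order $\log N/\log K$. We do not determine the optimal power of $\log N$, which lies between one and two.

### 3.4. Optimistic sampling under constant error

A constant KL error makes the preceding bounds linear in $K$. This can be avoided by changing the target of inference. We use the optimistic weighting and tempered likelihood of Zhang (2022) and Agarwal & Zhang (2022), with a fixed amount of optimism. For a finite class and observed trajectories $o_s$, let

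$$\tilde\mu_k(M)\propto\exp\big(K^{1/4}V_M^\star\big)\prod_{s<k}f_M^{\pi_s}(o_s)^{1/2},$$

and let $\tilde p_k$ be the induced distribution of $\pi(M)$.

**Theorem 4.** *Let $\mathfrak M$ be finite and assume (H). For every agent and every fixed $M^\star\in\mathfrak M$, the expected regret is at most*

$$\frac4{\log K}\sum_{k=1}^K\mathbb E\,\mathrm{KL}(q_k\|\tilde p_k)+C(1+c)\,K^{(1+\alpha)/2}\log(|\mathfrak M|K).$$

The second term is a small fraction of $K$ once $K$ is polynomially large in $c$ and $\log|\mathfrak M|$. The first is $o(K)$ whenever the average error is $o(\log K)$. No forced exploration is used.

## 4. Ablation of the Bounds

Proposition 1 shows that the worst prior is needed, and Theorem 2 that the size of the class is needed. We now examine the error terms.

**Can the additive error be removed?** No, by the under-exploration mechanism of Phan et al. (2019). Take two models in which action $0$ pays $1/2$. Action $1$ pays $0$ in the first and $1$ in the second. Suppose the second has prior mass $\eta>0$. Exact PSRL tries action $1$ after $1/\eta$ episodes on average, and waiting is costly only in the second model. Hence $\mathcal R(K)\le1$. For $\eta\le1/2$, always playing action $0$ has KL error at most $2\eta$ per episode and regret $\eta K/2$. This is at least a quarter of the cumulative error.

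**Can the coefficient $1/\log K$ in Theorem 4 be improved?** Only by a constant. Index models and actions by $\{1,\dots,K+1\}$. Action $a$ pays $\mathbb 1\{a=M\}$ and displays the sign of $M-a$.

Under exact PSRL, let $Z$ be the prior mass consistent with the first $k$ episodes, and let $F$ be the event that all of them fail. One specified draw among three i.i.d. draws is a strict extreme with probability at most $2/3$. Applying this to the action, the truth and a third posterior draw gives $\mathbb E[Z;F]\le(2/3)^k$. Since $Z\ge\mu_1(M^\star)$, Cauchy–Schwarz gives $\mathbb P(F)^2\le(K+1)(2/3)^k$. So (H) holds with $\alpha=1/2$ and $c=O(\log K)$.

Here $\tilde\mu_k$ is uniform on the consistent models. Playing $1,\dots,T$ and then sampling exactly has cumulative error at most $T\log(K+1)$. Its regret is at least $T$ when $M^\star=K+1$, for any $T\le K$.

**What does a stale posterior cost?** Suppose the agent samples from a posterior that is refreshed every $b$ episodes. By data processing, $\mathbb E\,\mathrm{KL}(p_k\|q_k)$ is at most the information gathered since the last refresh. These terms sum to at most $bI$. With $L=4$, staleness therefore adds $O(bI)$ in Theorems 1 and 3.

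## 5. Related Works

**Approximate posterior sampling.** The closest general bounds are those of Qin et al. (2022) for linear bandits and Wang et al. (2023) for episodic MDPs. Both extend the information-ratio analysis of Russo & Van Roy (2016) and pay the square root of each divergence. Namkoong et al. (2020) extend confidence-bound analyses to imitations of Thompson sampling. Mazumdar et al. (2020) analyze Langevin samplers in multi-armed bandits. Phan et al. (2019) show that constant error can cause linear regret, and study forced exploration with finitely many arms. Our reductions use only the value of the exact algorithm's regret, regardless of how it was bounded. For a particular class, a direct analysis may give a better dependence on dimension.

**Exact posterior sampling.** Osband & Van Roy (2017) transfer confidence-set analyses of optimistic algorithms to exact PSRL. Sellke & Valiant (2026) compare the mistakes of exact Thompson sampling with those of the best policy, for independent arms. The lifted information ratio (Neu et al., 2022) and the decoupling coefficient (Zhang, 2022) are one-step sufficient conditions for low regret. Our Lemma 1 goes in the opposite direction and derives such an inequality from a regret bound. Trading regret against Hellinger distance is central to Foster et al. (2021), who study the best algorithm rather than PSRL.

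**Techniques.** The log-partition argument for Theorem 4 is standard in the analysis of optimistic posterior sampling (Zhang, 2022; Agarwal & Zhang, 2022). The construction for Theorem 2 uses list recovery of random codes; see Guruswami et al. (2009) for this notion.

## 6. Summary and Future Works

A prior-free guarantee for exact PSRL implies a guarantee for its approximations. For rates $K^\alpha$ with $1/2\le\alpha<1$, the worst-case multiplicative price on finite classes is $(\log|\mathfrak M|)^{1-\alpha}$, up to powers of $\log K$.

The optimal price for faster rates remains open. Our results also take the inference error along the agent's histories as given. Bounding that error for deep ensembles, and approximating the optimistic target efficiently, are separate problems.

## A. Theoretical Analysis

Let $\bar P_k^\pi=\int P_M^\pi\,\mu_k(dM)$, with density $\bar f_k^\pi$. The posterior density $X_k=d\mu_k/d\mu_1$ satisfies

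$$X_1(M)=1,\qquad X_{k+1}(M)=X_k(M)\,f_M^{\pi_k}(o_k)/\bar f_k^{\pi_k}(o_k).$$

Let $\mathbb P_M$ be the law of the history when $M$ is true. For $\mu_1$-almost every $M$, the variable $X_k(M)$ is the density of $\mathbb P_M$ with respect to $\mathbb P$ on $\mathcal F_k$, and hence a martingale. We discard the exceptional null set.

Put $v_k(M)=\int h^2(P_M^\pi,\bar P_k^\pi)\,q_k(d\pi)$. By the triangle inequality,

$$\int h^2(P_M^\pi,P_{M'}^\pi)\,q_k(d\pi)\le2v_k(M)+2v_k(M').\tag{3}$$

Call $M$ *covered* at $k$ if $q_k\ge p_k/L$ at $\pi(M)$. Let $\mu_k^{\rm cov}$ be the restriction of $\mu_k$ to covered models. It omits mass at most $\varepsilon_k$, and its image under $\pi(\cdot)$ is at most $Lq_k$. Therefore

$$d_{\mu_k^{\rm cov}}(M,M')\le2L\big(v_k(M)+v_k(M')\big).\tag{4}$$

Finally, let $S=\sum_{k\le K}\mathbb E\,A(\mu_k,\mu_k)$. This is the regret that exact samples would incur along the agent's histories. The conditional regret of any policy lies in $[0,1]$, so splitting according to whether $q_k\le Lp_k$ gives

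$$\mathrm{BR}(K)\le LS+\mathcal E.\tag{5}$$

### A.1. Proof of Proposition 2

Run exact PSRL from $\nu$ and fix a pair $M,M'$. Let $Z_k=\sqrt{X_k(M)X_k(M')}$ and $d_k=d_{\mu_k}(M,M')$. Bayes' rule and the linearity of $d_k$ in $\mu_k$ give

$$\mathbb E[Z_{k+1}\mid\mathcal F_k]=Z_k(1-d_k),\qquad\mathbb E[d_{k+1}\mid\mathcal F_k]=d_k.$$

Define $\Phi_k=Z_k^2/\big(2d_k+\frac1{n-k+1}\big)$. For $k<n$, put $b=1/(n-k)$. The map $(z,d)\mapsto z^2/(2d+b)$ is jointly convex, so Jensen's inequality gives

$$Z_k^2+\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\ge Z_k^2\left(1+\frac{(1-d_k)^2}{2d_k+b}\right)\ge Z_k^2\,\frac{1+b}{2d_k+b}\ge\Phi_k.$$

The last step uses $b/(1+b)=1/(n-k+1)$. Also $Z_n^2\ge\Phi_n$. Telescoping yields

$$\mathbb E\sum_{k\le n}X_k(M)X_k(M')\ge\frac1{2d_\nu(M,M')+1/n}.$$

Multiply by $\Delta(M,M')$ and integrate against $\nu\otimes\nu$. The left side becomes $\mathrm{BR}(n)$. $\square$

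### A.2. Proof of Theorem 1

We have $A(\mu_k,\mu_k)\le A(\mu_k^{\rm cov},\mu_k^{\rm cov})+2\varepsilon_k$. By (4), Lemma 1 applies to $\mu_k^{\rm cov}$ with $B=L$ and $v=v_k$. The inequality $2h^2\le\mathrm{KL}$ and the chain rule give $\sum_k\mathbb E\int v_k\,d\mu_k\le I/2$. By concavity of $x^{1-\alpha}$,

$$S\le68\,c\,(K\log_24K)^\alpha\big(L(1+I/2)\big)^{1-\alpha}+2\mathcal E.$$

Now apply (5). $\square$

### A.3. Proof of Theorem 2

**Construction.** Let $n=K^2$, $Q=K^4$ and $N=(2Q)^{D+2}$, so that $\log N\le15D\log K$. Index models and actions by $[N]$. Give each index $M$ the labels $(x_j(M),y_j(M))\in[Q]\times\{0,1\}$, for $j\in[n]$, from Lemma 4.

An episode has one decision. In model $M$, action $a$ pays $\mathbb 1\{a=M\}$, and the terminal state displays:

- *Matches:* the pair $(j,y_j(M))$ for every $j$ with $x_j(a)=x_j(M)$.
- *An alarm:* the index $M$, if $a=M$ or some match has $y_j(a)=0$ and $y_j(M)=1$.
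- *A hint:* independently with probability $D/(4K)$, the pair $(j,x_j(M))$ for a uniform $j\in[n]$.

**Exact PSRL triggers an alarm under every prior.** Consider an episode with a hint. Condition on everything observed through that episode except the content of the hint, and let $\mu$ be the resulting posterior. Let $\phi_j(u)$ be a most likely value of $y_j$ under $\mu(\cdot\mid x_j=u)$. Let $G$ be the set of models with $y_j=\phi_j(x_j)$ on at least $3n/4$ coordinates. By Lemma 4(c), $|G|\le16Q$.

*Case $\mu(G)\le1/2$.* The hinted coordinate $j$ is uniform and independent of $M^\star$. So $y_j(M^\star)\ne\phi_j(x_j(M^\star))$ with probability at least $1/8$. Let $\beta\le1/2$ be the probability of this event after the hint is seen, so that $\mathbb E\beta\ge1/8$. The next action and $M^\star$ are conditionally i.i.d. and match at $j$. An alarm therefore follows with probability at least $\mathbb E[\beta(1-\beta)]\ge1/16$.

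*Case $\mu(G)>1/2$.* Consider this hint and the next four. By Lemma 4(b), some member of $G\setminus\{M^\star\}$ is consistent with all five with probability at most $16QK^{-5}=16/K$. The action after the fifth hint is a posterior draw. It is consistent with the hints, and by the tower property it lies in $G$ with probability $\mu(G)$. It therefore equals $M^\star$ with probability at least $1/2-16/K\ge1/16$.

Divide time into blocks, each ending with the episode after its fifth hint. Given the past, a block has expected length $20K/D+1$ and contains an alarm with probability at least $1/16$. There is no regret after an alarm. Hence $\mathcal R(k)\le16(20K/D+1)\le336K/D$.

**An approximate agent avoids all alarms.** Use the uniform prior. In the episode after a hint at coordinate $j$, the agent samples from $\mu_k(\cdot\mid y_j=1)$, provided that $\mu_k(y_j=1)\ge1/4$. Otherwise it samples exactly. The expected number of hints is $D/4$, and each causes KL error at most $\log4$. This proves the claims about inference error.

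Call a history *regular* if it has at most $D$ hints, no alarm, and matches only at previously hinted coordinates. Suppose the history before episode $k$ is regular. Let $\mathcal J$ be the set of hinted coordinates, and $U$ the set of models that agree with all displayed labels. Every action lies in the support of the posterior. So $y_j(M^\star)$ has been displayed for every $j\in\mathcal J$, except possibly one hinted in episode $k-1$.

The posterior is uniform on a set $W\subseteq U$. This set contains every $M\in U$ such that $x_j(M)\ne x_j(a_s)$ for all $s<k$ and $j\notin\mathcal J$, since such a model reproduces the history. By Lemma 4(a), a given value of $x_j$ with $j\notin\mathcal J$ occurs in at most a $2/Q$ fraction of $U$. Thus

$$|W|\ge(1-2Kn/Q)|U|\ge0.9|U|.$$

If some $j\in\mathcal J$ has $y_j$ undisplayed, Lemma 4(a) shows that at least $0.4|U|$ members of $U$ have $y_j=1$. Then $\mu_k(y_j=1)\ge0.3$, and the agent chooses $y_j(a_k)=1$. At every other hinted coordinate, $y_j(a_k)=y_j(M^\star)$. So no hinted coordinate triggers an alarm.

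A match outside $\mathcal J$, which includes the event $a_k=M^\star$, has conditional probability at most $2n/(0.9Q)\le3/K^2$. By Markov's inequality, more than $D$ hints occur with probability at most $1/4$. The whole run is therefore regular with probability at least $3/4-3/K\ge1/2$. A regular run has regret $K$. $\square$

### A.4. Proof of Theorem 3

**Phases and ages.** For each model $M$, set $\tau_0=1$. Let $\tau_{i+1}$ be the first $k\in(\tau_i,K]$ such that

$$X_k(M)\notin\big(\tfrac12X_{\tau_i}(M),\,2X_{\tau_i}(M)\big)\qquad\text{or}\qquad\sum_{\tau_i\le s<k}v_s(M)\ge1,$$

and let $\tau_{i+1}=\infty$ if there is none. The intervals $[\tau_i,\tau_{i+1})\cap[K]$ are the *phases* of $M$. Within a phase, $X_k(M)$ varies by a factor of at most $4$, and $v_k(M)$ sums to at most $2$. The *age* of $M$ during phase $i$ is $a_k(M)=k-\tau_i+1$.

Put $m=\lceil45\log(NK)\rceil$ and $\Gamma=64m$. Call $M$ *active* at $k$ if $k<\tau_m(M)$, and let $Y_k(M)=X_k(M)\mathbb 1\{M\text{ active at }k\}$. Define

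$$T=\sum_{k\le K}\mathbb E\iint Y_k(M)Y_k(M')\,\Delta(M,M')\,\mu_1(dM)\,\mu_1(dM')\le K.$$

Lemma 2 gives $S\le T+6$.

Call a pair *balanced* at $k$ if its two ages are within a factor $\Gamma$. By Lemma 3, applied in both orders, unbalanced pairs contribute at most $T/2$ to $T$. Hence $T\le2T_{\rm bal}$, where $T_{\rm bal}$ is the contribution of balanced pairs.

**Removing neglected models.** Call $M$ *neglected* at $k$ if, for some $s\le k$, it is uncovered in more than half of the episodes in $[s,k]$. Choose such an interval for the last neglected time, then for the last neglected time before that interval, and so on. These intervals are disjoint and contain all neglected times. So $M$ is neglected at most twice as often as it is uncovered.

Applying this to $M^\star$ gives $\sum_k\mathbb E\,\mu_k(\text{neglected at }k)\le2\mathcal E$. Pairs with a neglected member therefore contribute at most $4\mathcal E$ to $T_{\rm bal}$.

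**Auxiliary priors.** For $n\in\{1,2,4,\dots\}$, let $G_{k,n}$ be the set of models that are active and not neglected at $k$ and satisfy $n\le a_k(M)<2\Gamma n$. Each remaining balanced pair lies in some $G_{k,n}\times G_{k,n}$. Let $\nu$ be the restriction of $\mu_k$ to $G_{k,n}$, and suppose its mass $w=w_{k,n}$ is positive.

The window $\mathcal W=\{k-n+1,\dots,k\}$ lies in the current phase of every model in $G_{k,n}$. Each such model is covered in at least half of $\mathcal W$, and has $X_s\ge X_k/4$ throughout it. Therefore

$$\sum_{s\in\mathcal W}\mu_s^{\rm cov}\ge\frac n8\,\nu .$$

Summing (4) over $\mathcal W$ gives $\frac n8d_\nu(M,M')\le8L$ for all $M,M'\in G_{k,n}$. Apply (2) to the prior $\nu/w$, with horizon $K$ and $\delta=64L/(nw)$. Since $n\le K$,

$$A(\nu,\nu)\le\mathcal R(K)\left(\frac{128Lw}n+\frac{w^2}K\right)\le129L\,\mathcal R(K)\,\frac{w_{k,n}}n .$$

**Summation.** For a model of age $a$, the sum of $1/n$ over dyadic $n>a/(2\Gamma)$ is at most $4\Gamma/a$. Hence

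$$\mathbb E\sum_{k,n}\frac{w_{k,n}}n\le4\Gamma\,\mathbb E\sum_{k\le K}\frac{\mathbb 1\{M^\star\text{ active at }k\}}{a_k(M^\star)}\le4\Gamma m(1+\log K).$$

Combining the estimates gives $S\le CLm^2\log K\cdot\mathcal R(K)+8\mathcal E+6$. Now apply (5). $\square$

### A.5. Proof of Theorem 4

Expectations are under the fixed model $M^\star$, and we may assume that the KL terms are finite. Put $N=|\mathfrak M|$, $\lambda=K^{1/4}$ and $\Lambda=e\lambda$. Write $\tilde\mu_k(M)=W_k(M)/Z_k$, where

$$W_k(M)=e^{\lambda(V_M^\star-V_{M^\star}^\star)}\prod_{s<k}\sqrt{f_M^{\pi_s}(o_s)/f_{M^\star}^{\pi_s}(o_s)} .$$

Then $Z_k\ge W_k(M^\star)=1$ and $Z_1\le Ne^\lambda$. Let $\delta_k=\iint h^2(P_M^\pi,P_{M^\star}^\pi)\,q_k(d\pi)\,\tilde\mu_k(dM)$. Since $\mathbb E[Z_{k+1}/Z_k\mid\mathcal F_k]=1-\delta_k$, telescoping $\log Z_k$ gives

$$\sum_k\mathbb E\,\delta_k\le\lambda+\log N.\tag{6}$$

**Truncation.** Let $r=q_k/\tilde p_k$ and $\nu(M)=\tilde\mu_k(M)\,r(\pi(M))\,\mathbb 1\{r(\pi(M))\le\Lambda\}$, with mass $w$. Then $\nu\le\Lambda\tilde\mu_k$, and the image of $\nu$ is $q_k$ restricted to $\{r\le\Lambda\}$. The function $r\log r-r+1$ is nonnegative, and it exceeds $r(\log\Lambda-1)$ for $r>\Lambda$. Therefore

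$$1-w\le4\,\mathrm{KL}(q_k\|\tilde p_k)/\log K.$$

The conditional regret in episode $k$ is at most

$$(1-w)+\int(V_{M^\star}^\star-V_M^\star)\,d\nu+\int\big(V_M^\star-V_{M^\star}(\pi(M))\big)\,d\nu.\tag{7}$$

**The second term.** We have $\mathbb E\,\tilde\mu_k(M)\le\mathbb E\,W_k(M)\le e^{\lambda(V_M^\star-V_{M^\star}^\star)}$. Split according to whether $V_{M^\star}^\star-V_M^\star$ exceeds $x=\log(\Lambda NK)/\lambda$. The second term of (7) then has expectation at most $x+1/K$.

**The third term.** Suppose $w>0$. Let $\bar\nu=\nu/w$, $v(M)=d_{\bar\nu}(M,M^\star)$ and $\bar\delta=\int v\,d\bar\nu\le\min\{1,\Lambda\delta_k/w^2\}$. The third term equals

$$w\,A(\bar\nu,\bar\nu)+w\iint\big[V_M(\pi(M'))-V_{M^\star}(\pi(M'))\big]\,\bar\nu(dM)\,\bar\nu(dM').$$

Rewards are observed, so the double integral is at most $\sqrt{2\bar\delta}\le2\bar\delta^{1-\alpha}$. Lemma 1 with $B=1$ bounds $A(\bar\nu,\bar\nu)$. Since $w^{2\alpha-1}\le1$, the third term is at most

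$$(68c+2)(\log_24K)^\alpha(\Lambda\delta_k+1/K)^{1-\alpha}.$$

By (6) and concavity, the last two terms of (7) have total expectation at most

$$Kx+1+(68c+2)(K\log_24K)^\alpha\big(\Lambda(\lambda+\log N)+1\big)^{1-\alpha}.$$

This is at most $C(1+c)K^{(1+\alpha)/2}\log(NK)$. $\square$

### A.6. Technical Lemmas

**Lemma 1.** *Assume (H). Let $\mu$ have mass at most one. Suppose $d_\mu(M,M')\le2B(v(M)+v(M'))$ for some $B\ge1$ and some measurable $v:\mathfrak M\to[0,1]$. Then*

$$A(\mu,\mu)\le68\,c\,(\log_24K)^\alpha\Big[B\Big(\int v\,d\mu+\frac1K\Big)\Big]^{1-\alpha}.$$

*Proof.* Partition the class into the shells $\{2^{-j}<v+1/K\le2^{1-j}\}$, for $j\ge0$. At most $J=\log_24K$ of them are nonempty. Let $\mu^j$ be the restriction of $\mu$ to shell $j$, with mass $w_j$. Let $\mu^{\ge j}$ be its restriction to shells $j,j+1,\dots$, with mass $W_j\in[w_j,1]$.

For $w_j>0$, consider the prior

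$$\nu=\frac{\mu^j}{2w_j}+\frac{\mu^{\ge j}}{2W_j}\le\frac\mu{w_j}.$$

On shells $j,j+1,\dots$ we have $d_\nu\le\delta:=8B2^{-j}/w_j$, and $\delta\ge1/K$. If $\delta\le1$, use (2) with $n=\lceil1/\delta\rceil\le\min\{K,2/\delta\}$ to get $A(\nu,\nu)\le6c\delta^{1-\alpha}$. If $\delta>1$, the same bound follows from $A(\nu,\nu)\le\mathcal R(1)\le c$.

Since $\Delta\ge0$, we have $A(\nu,\nu)\ge A(\mu^j,\mu^{\ge j})/(2w_j)$. Hence

$$A(\mu^j,\mu^{\ge j})\le12c\,w_j^\alpha(8B2^{-j})^{1-\alpha}\le12c\,(8Bw_j2^{-j})^{1-\alpha},$$

where the last step uses $\alpha\ge1/2$. By symmetry and Hölder's inequality,

$$A(\mu,\mu)\le2\sum_jA(\mu^j,\mu^{\ge j})\le24c\,J^\alpha\Big(8B\sum_jw_j2^{-j}\Big)^{1-\alpha}.$$

Finally, $\sum_jw_j2^{-j}\le\int v\,d\mu+1/K$ and $24\sqrt8<68$. $\square$

**Lemma 2.** *In the notation of A.4, $\mathbb P(\tau_m(M^\star)\le K)\le3/K$.*

*Proof.* Fix $M$ and omit it from the notation. Bayes' rule gives

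$$\mathbb E_M[X_k/X_{k+1}\mid\mathcal F_k]\le1,\qquad\mathbb E_M\big[\sqrt{X_k/X_{k+1}}\mid\mathcal F_k\big]=1-v_k.$$

So $1/X_k$ and $X_k^{-1/2}\exp(\sum_{s<k}v_s)$ are nonnegative $\mathbb P_M$-supermartingales.

Condition on $\mathcal F_{\tau_i}$, with $\tau_i\le K$, and let $U=X_{\tau_i}/X_{\tau_{i+1}}$. Split $\{\tau_{i+1}\le K\}$ into the event that the phase's sum of $v_s$ is at least one and the remaining event. Let $x$ and $y$ be the expectations of $\sqrt U$ on these two events.

Optional stopping gives $ex+y\le1$. On the second event $U\notin(1/2,2)$, so $\sqrt U\le\frac{\sqrt2}3(1+U)$. Optional stopping then gives $y\le2\sqrt2/3$. Thus

$$x+y\le\frac1e+\Big(1-\frac1e\Big)\frac{2\sqrt2}3<e^{-1/30}.$$

Iterating, $\mathbb E_M[X_{\tau_m}^{-1/2};\tau_m\le K]\le e^{-m/30}$. With $z=NK$, this gives

$$\mathbb P_M(\tau_m\le K,\ X_{\tau_m}\le z)\le\sqrt z\,e^{-m/30}\le1/K.$$

It remains to bound $E_M=\{\max_{k\le K}X_k(M)>z\}$. Ville's inequality gives $\mathbb P(E_M)\le1/z$. Let $B$ be the cell containing $M$, which we may assume has positive prior mass. Let $\mathbb P_B$ be the law of the history given $M^\star\in B$. Then $\mathbb P\ge\mu_1(B)\mathbb P_B$, and coupling episode by episode gives $\mathrm{TV}(\mathbb P_M,\mathbb P_B)\le1/K$. So

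$$\mathbb P_M(E_M)\le\frac1{z\mu_1(B)}+\frac1K.$$

The average of this bound over $M\sim\mu_1$ is at most $N/z+1/K=2/K$. $\square$

**Lemma 3.** *In the notation of A.4, for every pair $M,M'$,*

$$\mathbb E\sum_{k\le K}Y_k(M)Y_k(M')\,\mathbb 1\{a_k(M)>\Gamma a_k(M')\}\le\frac14\,\mathbb E\sum_{k\le K}Y_k(M)Y_k(M').$$

*Proof.* Fix $k$ and let $a=a_k(M)$. At least $a/2$ times $s\le k$ in the current phase of $M$ satisfy $a/2\le a_s(M)\le a$. Each of them has $Y_k(M)\le4Y_s(M)$. Averaging over these times bounds the $k$-th summand on the left by

$$\sum_{s\le k}\frac{8Y_s(M)}{a_s(M)}\,Y_k(M')\,\mathbb 1\{a_k(M')<b_s\},\qquad b_s=\frac{2a_s(M)}\Gamma .$$

The model $M'$ has at most $m$ active phases, and each contains at most $b_s$ times of age below $b_s$. Since $b_s$ is $\mathcal F_s$-measurable, changing measure to $\mathbb P_{M'}$ gives

$$\mathbb E\Big[\sum_{k\ge s}Y_k(M')\mathbb 1\{a_k(M')<b_s\}\,\Big|\,\mathcal F_s\Big]=Y_s(M')\,\mathbb E_{M'}\Big[\sum_{k\ge s}\mathbb 1\{k<\tau_m(M'),\,a_k(M')<b_s\}\,\Big|\,\mathcal F_s\Big]\le mb_sY_s(M').$$

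Exchange the sums over $s$ and $k$. The left side of the lemma is at most $\frac{16m}\Gamma\,\mathbb E\sum_sY_s(M)Y_s(M')$, and $16m/\Gamma=1/4$. $\square$

**Lemma 4.** *With the parameters of A.3 and $K$ sufficiently large, there are labels such that:*

*(a) each assignment of pairs $(x_j,y_j)$ to $s\le D+1$ coordinates is carried by between $0.9N/(2Q)^s$ and $1.1N/(2Q)^s$ models;*

*(b) two distinct models agree in $x_j$ on at most $K$ coordinates;*

*(c) for any maps $\phi_1,\dots,\phi_n:[Q]\to\{0,1\}$, at most $16Q$ models satisfy $y_j=\phi_j(x_j)$ on at least $3n/4$ coordinates.*

*Proof.* Choose all labels independently and uniformly, and note that $\log N=O(\sqrt K\log K)$.

For (a), there are at most $(2nQ+1)^{D+1}$ binomial counts, each with mean at least $2Q$. By the Chernoff bound, each fails with probability at most $2e^{-Q/150}$.

Property (b) fails with probability at most $N^2\binom nKQ^{-K}\le N^2K^{-2K}$.

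For (c), fix the maps. Models qualify independently, each with probability at most $e^{-n/8}$ by Hoeffding's inequality. A union bound over the maps and over sets of $16Q$ models gives failure probability at most $2^{nQ}(Ne^{-n/8})^{16Q}$. This is at most $(2/e)^{nQ}$ once $\log N\le n/16$.

All three failure probabilities tend to zero, uniformly over $D\le\sqrt K$. $\square$
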